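\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Imop}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wind}{wind}
\newcommand{\R}{\mathbb R}

\title{The Neural Jacobian Conjecture Fails at Width $n+2$ for $n\ge2$, with a Sharp Bound of Three Preimages}
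\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Jacobian Conjecture (NJC) of Chen and Jiang predicts that a one-hidden-layer logistic network $F:\R^n\to\R^n$ with everywhere positive Jacobian determinant is injective. They proved it for widths $N\le n+1$ and left larger widths open. We decide all remaining cases: the conjecture holds exactly when $n=1$ or $N\le n+1$. An explicit planar counterexample has four hidden units and integer weights. We then determine what replaces injectivity at the first width where it fails. If $N=n+2$ and the Jacobian determinant is everywhere positive, every point has at most three preimages, and three are attained for every $n\ge2$. This bound needs no genericity assumption. For planar networks of any width $N\ge2$ with positive Jacobian determinant and pairwise nonparallel hidden weight vectors, we show that the largest possible number of preimages is exactly $2\lfloor N/2\rfloor-1$.
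\end{abstract}

\section{From Global Injectivity to the Number of Preimages}

Chen and Jiang \cite{CJ}, reporting on their research agent Moonshine, asked whether a one-hidden-layer sigmoid network $\R^n\to\R^n$ with positive Jacobian determinant must be injective. Their main theorem gives an affirmative answer for $n+1$ hidden units. We know of no earlier proof or counterexample for any larger width in dimension $n\ge2$. This article studies the finer question of how many preimages a point can have. For logistic networks of width $N$ with everywhere positive Jacobian determinant, the results are the following.

\begin{itemize}[leftmargin=2em]
\item \textbf{The exact range of the conjecture.} Injectivity is guaranteed if and only if $n=1$ or $N\le n+1$.
\item \textbf{A sharp bound at width $n+2$.} Every point has at most three preimages, however large $n$ is. The bound is attained for each $n\ge2$.
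\item \textbf{A sharp bound in the plane.} If $n=2$ and no two hidden weight vectors are parallel, every point has at most $2\lfloor N/2\rfloor-1$ preimages. The bound is attained for each $N\ge2$.
\end{itemize}

\paragraph{Earlier work and the origin of the methods.}
Noninjective polynomial local diffeomorphisms are known from Pinchuk's real planar example \cite{Pin} and from the counterexample to the classical Jacobian conjecture announced by Alp\"oge (see \cite{RHQ}). They do not settle the neural question, because approximating a map on a compact set gives no control of the Jacobian elsewhere. In the positive direction, injectivity of exponential maps for all parameter values is characterized by a sign condition on products of maximal minors \cite{MFR}. In our examples these products have both signs, and the positive terms dominate at every point.

We take from \cite{CJ} the description of fibers through the output kernel, the device of writing one hidden coordinate as a function of the others, and the use of sign alternation at simple zeros. Passing to a two-variable system and following one of its level curves is in the spirit of Khovanskii's Rolle method \cite{Kho} and the Gale duality of Bihan and Sottile \cite{BS}. The bounds of that theory grow with the dimension; here positivity of the Jacobian removes this dependence. Our extremal planar networks are modeled on a construction for harmonic maps by Bshouty, Lundberg and Weitsman \cite{BLW}, who build a polygon by attaching one triangle at a time on separated scales. Apart from standard facts, the only result we use without proof is the low-width theorem of \cite{CJ}.

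\section{The Neural Jacobian Conjecture and Valence}

\subsection{Function class and notation}

Throughout, $\sigma(s)=1/(1+e^{-s})$ and $\logit=\sigma^{-1}$; both are applied to vectors coordinate by coordinate. We put
\[
w(s)=1/\sigma'(s)=2+2\cosh s.
\]
Since $(\log\sigma')'=1-2\sigma$, the function $\log\sigma'$ is concave and $1$-Lipschitz. Also
\begin{equation}\label{eq:tails}
\tfrac14e^{-|s|}\le\sigma'(s)\le e^{-|s|}.
\end{equation}
For $u,v\in\R^2$ we write $[u,v]=u_1v_2-u_2v_1$.

\begin{definition}[Positive-Jacobian networks]
The class $\mathcal N^+_{n,N}$ consists of the maps $F:\R^n\to\R^n$ of the form
\[
F(x)=A\sigma(Bx+c)=\sum_{j=1}^Na_j\,\sigma(b_j\cdot x+c_j)
\]
with $\det DF>0$ on $\R^n$. Here $a_j$ are the columns of $A\in\R^{n\times N}$, the hidden weight vectors $b_j$ are the rows of $B\in\R^{N\times n}$, and $c\in\R^N$.
\end{definition}

We omit the output bias, which only translates the target. Positivity forces $\rank A=\rank B=n$, so we always assume $N\ge n$. For $n=2$, the Cauchy--Binet formula reads
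\begin{equation}\label{eq:CB}
\det DF(x)=\sum_{i<j}[a_i,a_j]\,[b_i,b_j]\,d_id_j,\qquad d_j=\sigma'(b_j\cdot x+c_j).
\end{equation}

\begin{definition}[Valence]
Put $\val F=\sup_v\#F^{-1}(v)$ and $\val(n,N)=\sup\{\val F:F\in\mathcal N^+_{n,N}\}$.
\end{definition}

Monotonicity gives $\val(1,N)=1$. Adding a unit with zero output weight, and taking Cartesian products of networks, give
\begin{equation}\label{eq:product}
\val(n,N+1)\ge\val(n,N),\qquad \val(n+n',N+N')\ge\val(n,N)\val(n',N').
\end{equation}

\subsection{The conjecture and the main theorem}

\begin{conjecture}[NJC, {\cite[Conjecture 2.3]{CJ}}]
$\val(n,N)=1$ for all $N\ge n\ge1$.
\end{conjecture}

Chen and Jiang proved that $\val(n,n)=\val(n,n+1)=1$ for all $n$ \cite[Proposition 3.1 and Theorem 3.2]{CJ}. Our main theorem computes the next value.

\begin{theorem}\label{thm:main}
For every $n\ge2$,
\[
\val(n,n+2)=3.
\]
Consequently, for $N\ge n\ge1$, all maps in $\mathcal N^+_{n,N}$ are injective if and only if $n=1$ or $N\le n+1$.
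\end{theorem}

\subsection{A geometric reformulation}

At width $n+2$, each fiber is described by two equations in two unknowns.

\begin{definition}[Positive systems]
A \emph{positive system} consists of vectors $\lambda_1,\dots,\lambda_N$, $k_1,\dots,k_N$ and $\xi$ in $\R^2$ such that the $\lambda_i$ span $\R^2$ and
\begin{equation}\label{eq:J}
J(y):=\det\Bigl(\sum_iw(y_i)\lambda_ik_i^T\Bigr)=\sum_{i<j}[\lambda_i,\lambda_j]\,[k_i,k_j]\,w(y_i)w(y_j)
\end{equation}
is positive on $Y=\{y\in\R^N:\sum_iy_i\lambda_i=\xi\}$. For $p\in\R^N$, put $z_i(t)=p_i+k_i\cdot t$ and
\[
Z(p)=\Bigl\{t\in\R^2:\ z(t)\in(0,1)^N,\ \ \sum_i\lambda_i\logit z_i(t)=\xi\Bigr\}.
\]
\end{definition}

At a point $t\in Z(p)$, the Jacobian determinant of the defining equations is $J(\logit z(t))>0$.

\begin{lemma}\label{lem:dual}
Every fiber of a map $F\in\mathcal N^+_{n,n+2}$ is in bijection with a set $Z(p)$ of a positive system.
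\end{lemma}

\begin{proof}
Let $N=n+2$. Choose $K\in\R^{N\times2}$ with $\Imop K=\ker A$ and $\Lambda\in\R^{2\times N}$ with $\ker\Lambda=\Imop B$. Let $k_i$ be the rows of $K$, let $\lambda_i$ be the columns of $\Lambda$, and put $\xi=\Lambda c$. Then $Y=c+\Imop B$.

Let $y=Bx+c$ and $D=\diag(\sigma'(y_i))$, so that $J(y)=\det(\Lambda D^{-1}K)$. If $\Lambda D^{-1}Ku=0$, then $Ku=DBu'$ for some $u'$, and $DF(x)u'=AKu=0$. Hence $u'=0$ and $u=0$. Thus $J$ has no zero on the connected set $Y$. After changing the sign of a row of $\Lambda$ if necessary, it is positive there.

Given $v\in\R^n$, choose $p$ with $Ap=v$. The map $x\mapsto z=\sigma(Bx+c)$ is a bijection onto $\{z\in(0,1)^N:\logit z\in Y\}$, and $Az=v$ holds exactly when $z=p+Kt$ for a necessarily unique $t$.
\end{proof}

\section{The Valence Beyond Width \texorpdfstring{$n+1$}{n+1}}

We begin with a counterexample that can be checked by hand. We then treat planar networks, which supply the lower bound in Theorem~\ref{thm:main}, and finally prove the upper bound in all dimensions.

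\subsection{The case \texorpdfstring{$n=2$, $N=4$}{n=2, N=4}: an explicit counterexample}

\begin{proposition}\label{prop:example}
Let $(\ell_1,\ell_2,\ell_3,\ell_4)=(x_1-3x_2,\ x_1-x_2,\ x_1+x_2,\ x_1+3x_2)$ and
\[
F(x_1,x_2)=
\begin{pmatrix}
\sigma(\ell_1)-9\sigma(\ell_2)+9\sigma(\ell_3)-\sigma(\ell_4)\\
\sigma(\ell_1)-3\sigma(\ell_2)-3\sigma(\ell_3)+\sigma(\ell_4)
\end{pmatrix}.
\]
Then $\det DF>0$ on $\R^2$, and $F(x_1,x_2)=F(x_1,-x_2)$ when $\cosh x_1=34$ and $\cosh x_2=2$.
\end{proposition}

\begin{proof}
By \eqref{eq:CB},
\begin{align}
\tfrac1{12}\det DF&=d_1d_2+9d_2d_3+d_3d_4+d_1d_4-4d_1d_3-4d_2d_4\label{eq:exdet}\\
&=d_1d_4+d_2d_3+\bigl(d_2(d_1+4d_3)-4d_1d_3\bigr)+\bigl(d_3(d_4+4d_2)-4d_2d_4\bigr).\notag
\end{align}
The $\ell_j$ form an arithmetic progression, so log-concavity of $\sigma'$ gives $d_2\ge\sqrt{d_1d_3}$. Since $d_1+4d_3\ge4\sqrt{d_1d_3}$, the first parenthesis is nonnegative. The second is nonnegative for the same reason. Hence $\det DF>0$.

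The component $F_1$ is odd in $x_2$ and $F_2$ is even in $x_2$, so it remains to show that $F_1$ vanishes at the stated points. The identity $\sigma(a+s)-\sigma(a-s)=\sinh s/(\cosh a+\cosh s)$ gives
\[
F_1=\frac{9\sinh x_2}{\cosh x_1+\cosh x_2}-\frac{\sinh3x_2}{\cosh x_1+\cosh3x_2}.
\]
If $\cosh x_2=2$, then $\cosh3x_2=26$ and $\sinh3x_2=15\sinh x_2$. With $\cosh x_1=34$ we obtain $F_1=(\frac9{36}-\frac{15}{60})\sinh x_2=0$.
\end{proof}

\subsection{The case \texorpdfstring{$n=2$}{n=2} with nonparallel hidden weights}

\begin{theorem}\label{thm:plane}
Let $N\ge2$. Among the maps $F\in\mathcal N^+_{2,N}$ whose hidden weight vectors are pairwise linearly independent, the maximum of $\val F$ is $2\lfloor N/2\rfloor-1$.
\end{theorem}

\subsubsection{Upper bound: the polygon at infinity}

Since $\sigma(-s)=1-\sigma(s)$, changing the sign of $(a_j,b_j,c_j)$ changes $F$ by a constant. We may therefore assume that the $b_j$ have arguments $\beta_1<\dots<\beta_N<\beta_1+\pi$. Put $q_0=0$ and $q_j=a_1+\dots+a_j$. Let $\Pi$ be the closed polygonal curve with successive vertices
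\[
q_0,\ q_1,\ \dots,\ q_N,\ q_N-q_1,\ \dots,\ q_N-q_{N-1}.
\]
It is symmetric about $q_N/2$. We write $\wind(\Pi,v)$ for its winding number about $v$.

\begin{lemma}\label{lem:wind}
For $F$ as above and $v\notin\Pi$, one has $\#F^{-1}(v)=\wind(\Pi,v)$.
\end{lemma}

\begin{proof}
Let a unit vector $u$ make one counterclockwise turn, starting just before the argument $\beta_1-\pi/2$. Initially all $b_j\cdot u$ are negative. They become positive in the order $1,\dots,N$, and then negative in the same order. Divide the circle into $2N$ closed arcs, each containing exactly one of these sign changes, in its interior.

On each arc, all hidden units but one converge uniformly to $0$ or $1$ at the points $\rho u$ as $\rho\to\infty$. Hence the image of the arc under $u\mapsto F(\rho u)$ lies in an arbitrarily small convex neighborhood of the corresponding side of $\Pi$, and its endpoints converge to those of that side. For large $\rho$, the loop $u\mapsto F(\rho u)$ is therefore homotopic to $\Pi$ in $\R^2\setminus\{v\}$. Its winding number is the sum of the signs of $\det DF$ over the preimages of $v$ in the disc of radius $\rho$. All these signs are $+1$.
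\end{proof}

\begin{lemma}\label{lem:polygon}
Let $N\ge2$, and let $\Pi$ be a closed polygonal curve with vertices $v_j$, $j\in\mathbb Z/2N\mathbb Z$, where $v_{j+N}=-v_j$. Then $\wind(\Pi,v)\le2\lfloor N/2\rfloor-1$ for all $v\notin\Pi$.
\end{lemma}

\begin{proof}
Each side subtends an angle less than $\pi$ at $v$, so $\wind(\Pi,v)\le N-1$. It remains to exclude equality for odd $N\ge3$. Suppose that equality holds. After a small symmetric perturbation and a rotation, $v=(r,0)$ with $r>0$, and no vertex lies on the horizontal axis.

The winding number is the number of upward crossings of the axis to the right of $r$, minus the number of downward ones. So at least $N-1$ sides cross upward to the right of $r$, and their opposite sides cross downward. The number of opposite pairs of sides that cross the axis is odd, because the axis separates $v_0$ from $v_N$. Since $N-1$ is even, every side crosses, alternately upward and downward.

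Write $v_j=(x_j,y_j)$, $u_j=1/|y_j|$ and $m_j=u_j+u_{j+1}$. The side from $v_j$ to $v_{j+1}$ crosses at the abscissa $t_j$ given by $m_jt_j=u_jx_j+u_{j+1}x_{j+1}$. Each vertex belongs to exactly one upward side, so symmetry gives
\[
\sum_{j\text{ upward}}m_jt_j=\sum_ju_jx_j=0.
\]
We know that $t_j>r$ for all upward indices but one, say $j_0$. The upward indices represent each residue modulo $N$ once, and $m_{j+N}=m_j$. Since $m_{j_0}<m_{j_0-1}+m_{j_0+1}$, the weight $m_{j_0}$ is smaller than the sum of the other upward weights. Hence $t_{j_0}<-r$. The side opposite to $j_0$ then crosses downward to the right of $r$, and $\wind(\Pi,v)\le N-2$, a contradiction.
\end{proof}

\subsubsection{Lower bound: hidden weights on separated scales}

\begin{lemma}\label{lem:scales}
Let $N\ge2$ and let $a_1,\dots,a_N\in\R^2$ satisfy
\begin{equation}\label{eq:fan}
[a_1+\dots+a_{j-1},a_j]>0,\qquad[a_{j-1},a_j]>0\qquad(2\le j\le N).
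\end{equation}
Then $F(x)=\sum_ja_j\sigma(x_1+R^jx_2)$ belongs to $\mathcal N^+_{2,N}$ for all sufficiently large $R$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the least of the determinants in \eqref{eq:fan}, and put
\[
\Gamma=\max_j\sum_{i<j}\bigl|[a_i,a_j]\bigr|\ge\gamma,\qquad\delta=\frac{\gamma}{2\Gamma},\qquad\kappa=4Re^{-(R-2)\delta}.
\]
Take $R\ge8\Gamma/\gamma$ so large that $\kappa<1$ and $\Gamma\kappa/(1-\kappa)<\gamma/4$.

Fix $x$, and write $\ell_j=x_1+R^jx_2$ and $d_j=\sigma'(\ell_j)$. Since $DF(-x)=DF(x)$, we may assume $x_2\ge0$, so that $\ell_1\le\dots\le\ell_N$. By \eqref{eq:CB},
\[
\det DF(x)=\sum_{j=2}^N\Delta_j,\qquad\Delta_j=d_j\sum_{i<j}(R^j-R^i)[a_i,a_j]d_i.
\]
For $j\ge2$ define
\[
M_j=\max_{i<j}d_i,\qquad W_j=R^jd_jM_j,\qquad E_j=\frac1{M_j}\sum_{i<j}[a_i,a_j]d_i.
\]
Then $|\Delta_j|\le\Gamma W_j$ and $|\Delta_j/W_j-E_j|\le\Gamma/R\le\gamma/8$. Call $j$ \emph{good} if $E_j\ge\gamma/2$. A good index satisfies $\Delta_j\ge\gamma W_j/4$. We claim that $2$ is good, and that every other index is good or satisfies $W_j\le\kappa W_{j-1}$. Put $s=\ell_{j-1}-\ell_1$.

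\emph{Case 1: $s\le\delta$.} This includes $j=2$. As $\log\sigma'$ is $1$-Lipschitz, $1-\delta\le d_i/M_j\le1$ for $i<j$. Hence $E_j\ge\gamma-\Gamma\delta=\gamma/2$.

\emph{Case 2: $s>\delta$ and $\ell_{j-1}\le0$.} Now $d_1\le\dots\le d_{j-1}=M_j$. We have $\ell_{j-2}-\ell_1\le s/R$, and thus $\ell_{j-1}-\ell_{j-2}\ge s/2$. For $i\le j-2$, the Lipschitz bound and \eqref{eq:tails} give
\[
0\le d_i-d_1\le\frac sR\,d_{j-2}\le\frac{4s}Re^{-s/2}d_{j-1}\le\frac4RM_j.
\]
Therefore
\begin{align*}
M_jE_j&=d_1[a_1+\dots+a_{j-1},a_j]+(d_{j-1}-d_1)[a_{j-1},a_j]+\sum_{i\le j-2}(d_i-d_1)[a_i,a_j]\\
&\ge(\gamma-4\Gamma/R)M_j\ge\gamma M_j/2.
\end{align*}

\emph{Case 3: $s>\delta$ and $\ell_{j-1}>0$.} Since $\ell_j-\ell_{j-1}\ge(R-1)s$, \eqref{eq:tails} gives $d_j\le4e^{-(R-1)s}d_{j-1}$. Also $M_j\le e^sd_1\le e^sM_{j-1}$. Hence $W_j\le\kappa W_{j-1}$.

This proves the claim. Split $\{2,\dots,N\}$ into blocks of consecutive indices, each consisting of a good index $j$ and the indices that follow it before the next good one. The block starting at $j$ contributes at least
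\[
\Bigl(\frac\gamma4-\Gamma(\kappa+\kappa^2+\cdots)\Bigr)W_j>0
\]
to $\det DF(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
If a point has at least $r$ preimages, then so do all nearby points, by the inverse function theorem. Some of these points lie outside $\Pi$. Lemmas~\ref{lem:wind} and~\ref{lem:polygon} now give the upper bound.

For the lower bound, identify $\R^2$ with $\mathbb C$. Put $\theta=\pi-\pi/N$ and $\omega=e^{\mathrm i\theta}$. For small $\varepsilon>0$ let
\[
q_0=0,\qquad q_j=\omega^j\quad(1\le j<N),\qquad q_N=\varepsilon\omega^N,\qquad a_j=q_j-q_{j-1}.
\]
Since $\sin\theta>0\ge\sin2\theta$, for $2\le j\le N$ we have $[q_{j-1},a_j]=[q_{j-1},q_j]>0$ and
\[
[a_{j-1},a_j]=[q_{j-1},q_j]+[q_{j-2},q_{j-1}]-[q_{j-2},q_j]>0.
\]
Lemma~\ref{lem:scales} yields $F\in\mathcal N^+_{2,N}$. Its hidden weight vectors $(1,R^j)$ are pairwise independent and ordered as in Lemma~\ref{lem:wind}.

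We have $\omega^N=(-1)^{N-1}$. As $\varepsilon\to0$, the directions from $q_N/2$ to $q_0,q_1,\dots,q_N$ therefore tend to $(-1)^N,\omega,\dots,\omega^N$. The signed angles subtended by the first $N$ sides of $\Pi$ all tend to $\theta$, except that the first tends to $\theta-\pi$ when $N$ is odd. Their sum tends to $(N-1)\pi$ for even $N$ and to $(N-2)\pi$ for odd $N$. The other $N$ sides contribute the same sum. For small $\varepsilon$, it follows that $q_N/2\notin\Pi$ and $\wind(\Pi,q_N/2)=2\lfloor N/2\rfloor-1$. Lemma~\ref{lem:wind} completes the proof.
\end{proof}

\subsection{The case \texorpdfstring{$N=n+2$}{N=n+2}}

By Lemma~\ref{lem:dual}, the upper bound in Theorem~\ref{thm:main} reduces to the following statement.

\begin{theorem}\label{thm:three}
For every positive system and every $p\in\R^N$, the set $Z(p)$ has at most three points.
\end{theorem}

We shall choose a linear combination of the two equations whose zero set has at most three noncompact components. Each of these will carry at most one solution, and the compact components will carry none. As in \cite{CJ}, we use an elementary fact about functions of one variable.
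\begin{itemize}[leftmargin=2.5em]
\item[$(*)$] A $C^1$ function on an interval whose derivative is positive at each of its zeros has at most one zero. It is negative before that zero and positive after it.
\end{itemize}

\subsubsection{Normalization and the choice of an equation}

If $\lambda_i=0$, deleting the index $i$ gives a positive system and can only enlarge $Z(p)$. If $k_i=0$ and $Z(p)\ne\emptyset$, then $p_i\in(0,1)$. Deleting $i$ and replacing $\xi$ by $\xi-\lambda_i\logit p_i$ then gives a positive system with the same solutions. We may thus assume from now on that all $\lambda_i$ and $k_i$ are nonzero.

Two further operations preserve positivity and $Z(p)$. One is a common rotation of the $\lambda_i$ and $\xi$. The other replaces $(\lambda_i,k_i,p_i)$ by $(-\lambda_i,-k_i,1-p_i)$ for one index $i$; here we use $\logit(1-z)=-\logit z$ and the evenness of $w$.

A \emph{class} is a maximal set $T$ of indices whose vectors $\lambda_i$ are parallel. Its complement $S$ is nonempty. Whenever a class $T$ is under consideration, we use the two operations to arrange that
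\[
\lambda_i=(\mu_i,0),\quad\mu_i>0\quad(i\in T),\qquad\lambda_l=(\mu_l,\nu_l),\quad\nu_l>0\quad(l\in S).
\]
Define
\[
H=\Bigl\{\eta\in\R^S:\sum_{l\in S}\nu_l\eta_l=\xi_2\Bigr\},\quad
U(\eta)=\sum_{l\in S}\mu_lw(\eta_l)k_l,\quad
V(\eta)=\sum_{l\in S}\nu_lw(\eta_l)k_l.
\]
Every $\eta\in H$ extends to a point $y\in Y$. The only constraint on the new coordinates is $\sum_{i\in T}\mu_iy_i=\xi_1-\sum_{l\in S}\mu_l\eta_l$. For each such extension,
\begin{equation}\label{eq:split}
0<J(y)=[U(\eta),V(\eta)]+\sum_{i\in T}\mu_iw(y_i)\,[k_i,V(\eta)].
\end{equation}
In particular, $V$ has no zero on $H$. Call $T$ \emph{balanced} if $T=\{i,i'\}$ has two elements and $\mu_i=\mu_{i'}$.

\begin{lemma}\label{lem:monotone}
Let $T$ be a class.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If $T$ is not balanced and $i_0\in T$ maximizes $\mu_i$, then $[k_i,V]\ge0$ on $H$ for all $i\in T\setminus\{i_0\}$.
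\item If $T=\{i,i'\}$ is balanced, then $[k_i+k_{i'},V]\ge0$ on $H$. If moreover $k_i+k_{i'}=0$, then $[k_i,V]=0$ on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $i\in T\setminus\{i_0\}$, the number $\rho=\mu_i/\sum_{m\in T\setminus\{i\}}\mu_m$ is less than $1$. Fix $\eta\in H$ and an extension $y$. Add $\tau$ to $y_i$ and subtract $\rho\tau$ from the other coordinates in $T$. The result is again an extension of $\eta$. Dividing \eqref{eq:split} by $w(y_i+\tau)$ and letting $\tau\to\infty$ gives $\mu_i[k_i,V(\eta)]\ge0$.

(b) Put $\alpha=[k_i,V(\eta)]$, $\alpha'=[k_{i'},V(\eta)]$ and $\theta=(\xi_1-\sum_{l\in S}\mu_l\eta_l)/(2\mu_i)$. The extensions of $\eta$ are $(y_i,y_{i'})=(\theta+\tau,\theta-\tau)$. Dividing \eqref{eq:split} by $e^{|\tau|}$ and letting $\tau\to\pm\infty$ gives
\[
e^\theta\alpha+e^{-\theta}\alpha'\ge0,\qquad e^{-\theta}\alpha+e^\theta\alpha'\ge0.
\]
Adding these inequalities shows that $\alpha+\alpha'\ge0$.

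If $k_i+k_{i'}=0$, they give $\alpha\sinh\theta=0$ on $H$. The affine function $\theta$ does not vanish identically on $H$. Otherwise $(\mu_l)_{l\in S}$ would be a multiple of $(\nu_l)_{l\in S}$, so $[U,V]=0$, and the right side of \eqref{eq:split} would vanish at $\tau=0$. Hence $\alpha=0$ on a dense subset of $H$, and so on all of $H$.
\end{proof}

The next lemma is the source of the independence of the dimension.

\begin{lemma}[Half-plane lemma]\label{lem:half}
There are a class $T$ and a vector $u\ne0$ such that, in the normalization attached to $T$, the inequality $[u,k_l]\ge0$ holds for all but at most one $l\in S$.
\end{lemma}

\begin{proof}
If some class has $|S|\le2$, take $u=k_l$ for any $l\in S$. So assume that $|S|\ge3$ for every class. In particular $N\ge4$.

\emph{Case 1: some class $T$ has at least two elements.} Lemma~\ref{lem:monotone} provides $u\ne0$ with
\[
[u,V(\eta)]=\sum_{l\in S}\nu_lw(\eta_l)[u,k_l]\ge0\qquad(\eta\in H).
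\]
Since $|S|\ge3$, all but at most one $l\in S$ satisfy $\nu_l<\sum_{m\in S\setminus\{l\}}\nu_m$. For such $l$, there is a ray in $H$ along which $w(\eta_l)$ dominates all other $w(\eta_m)$, exactly as in the proof of Lemma~\ref{lem:monotone}(a). Hence $[u,k_l]\ge0$.

\emph{Case 2: the $\lambda_i$ are pairwise independent.} Let $Y_0=\{\zeta\in\R^N:\sum_i\zeta_i\lambda_i=0\}$. A nonzero linear form vanishing on $Y_0$ has coefficients $(\phi\cdot\lambda_i)_i$ with $\phi\ne0$, so at least $N-1\ge3$ of its coefficients are nonzero. Thus no form $\zeta_i\pm\zeta_m$ with $i\ne m$ vanishes on $Y_0$, and some $\zeta\in Y_0$ has coordinates of pairwise distinct absolute values. Let $j$ index the largest, and normalize with respect to $T=\{j\}$.

Projection identifies $Y_0$ with $H_0=\{\zeta\in\R^S:\sum_l\nu_l\zeta_l=0\}$, so $\zeta_j$ is a linear function on $H_0$. By the choice of $j$, its maximum on the polytope $H_0\cap[-1,1]^S$ exceeds $1$. Let $\zeta^*$ be a vertex at which the maximum is attained. At most one coordinate $\zeta^*_l$ with $l\in S$ differs from $\pm1$, since two such coordinates could be moved in both directions within the polytope.

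We claim that for all but at most one $l\in S$ there is $\zeta\in Y_0$ near $\zeta^*$ with
\begin{equation}\label{eq:toptwo}
|\zeta_j|>|\zeta_l|>|\zeta_m|\qquad(m\in S\setminus\{l\}).
\end{equation}
If $|\zeta^*_{l_0}|<1$ for some $l_0\in S$, take any $l\ne l_0$ in $S$, increase $|\zeta_l|$ slightly, and compensate in the coordinate $l_0$. Otherwise all coordinates in $S$ are $\pm1$. Since $|S|\ge3$, all but at most one $l\in S$ share their sign with another index $l'\in S$. For such $l$, increase $|\zeta_l|$ slightly and decrease $|\zeta_{l'}|$ so as to remain in $H_0$. This proves the claim.

Given \eqref{eq:toptwo}, evaluate \eqref{eq:J} at $y+\tau\zeta$, where $y\in Y$ and $\tau\to\infty$. The product of the factors $w$ belonging to the pair $\{j,l\}$ dominates all the other products. Its coefficient $\mu_j\nu_l[k_j,k_l]$ is therefore nonnegative, and $u=k_j$ has the required property.
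\end{proof}

\subsubsection{The level curve has at most three noncompact components}

Fix $T$ and $u$ as in Lemma~\ref{lem:half}. The equations defining $Z(p)$ are $g=h=0$, where
\[
g(t)=\sum_{i=1}^N\mu_i\logit z_i(t)-\xi_1,\qquad h(t)=\sum_{l\in S}\nu_l\logit z_l(t)-\xi_2.
\]
We consider $h$ on its whole domain, and put
\[
P=\{t\in\R^2:0<z_l(t)<1\text{ for all }l\in S\},\qquad C=\{t\in P:h(t)=0\}.
\]
These sets depend on $p_S=(p_l)_{l\in S}$ but not on $p_T=(p_i)_{i\in T}$. For $t\in C$, the point $\eta=(\logit z_l(t))_{l\in S}$ lies in $H$, and $\nabla h(t)=V(\eta)\ne0$. So $C$ is a smooth curve, closed in $P$, which contains $Z(p)$.

\begin{lemma}\label{lem:arcs}
For almost every $p_S$, the curve $C$ has at most three noncompact components.
\end{lemma}

\begin{proof}
Suppose first that all $k_l$ with $l\in S$ are multiples of one vector $k$. Then $V$ is a scalar multiple of $k$, and the scalar has constant sign on the connected set $H$. Thus $h$ is a function of $k\cdot t$ whose derivative has the same strict sign at all its zeros. By $(*)$, the set $C$ is empty or a line.

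Otherwise $P$, if nonempty, is the interior of a bounded convex polygon. For almost every $p_S$, the lines $z_l=0$ and $z_l=1$ with $l\in S$ are distinct and no three are concurrent. Call a side of $P$ \emph{positive} if it lies on a line $z_l=1$, and \emph{negative} if it lies on a line $z_l=0$. Its outer normal is $k_l$ in the first case and $-k_l$ in the second. Call a corner \emph{mixed} if its two sides have different signs.

There are at most six mixed corners. To see this, list the sides cyclically and omit the at most two sides belonging to the exceptional index of Lemma~\ref{lem:half}. The outer normals $\mathbf n$ of the remaining sides have distinct directions and occur in cyclic order. A remaining side is positive if $[u,\mathbf n]>0$ and negative if $[u,\mathbf n]<0$, and at most one side has each of the normal directions $\pm u$. So the shortened list has at most two sign changes. Restoring a side adds at most two more.

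At every boundary point of $P$ other than a mixed corner, $h$ tends to $+\infty$ or to $-\infty$. A noncompact component of $C$ is a properly embedded copy of $\R$ in $P$. Each of its two ends has a connected limit set in $\partial P$, and hence converges to a mixed corner.

At a mixed corner $z_l=1$, $z_m=0$, use the affine coordinates $a=1-z_l$ and $b=z_m$. Then
\[
h=-\nu_l\log a+\nu_m\log b+h_0(a,b),
\]
with $h_0$ smooth near the origin. For small $\delta$ we have $\partial_bh>0$ on $(0,\delta]^2$, and $h(a,b)\to-\infty$ as $b\to0$. There is also $\delta'\in(0,\delta)$ such that $h(a,\delta)>0$ for $0<a<\delta'$. Thus the part of $C$ in $(0,\delta')\times(0,\delta)$ is the graph of a single smooth function of $a\in(0,\delta')$. At most one end can therefore converge to this corner. Altogether there are at most six ends.
\end{proof}

\subsubsection{Each component carries at most one solution}

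The function $g$ need not be defined along a whole component of $C$, because the coordinates $z_i$ with $i\in T$ may leave $(0,1)$. Lemma~\ref{lem:monotone} lets us get around this.

\begin{lemma}\label{lem:one}
Fix $p_S$. For almost every $p_T$, each noncompact component of $C$ contains at most one point of $Z(p)$, and each compact component contains none.
\end{lemma}

\begin{proof}
Parametrize a component by a maximal integral curve $t(s)$ of the vector field $(\partial_2h,-\partial_1h)$. This parametrization is periodic if the component is compact. It thus suffices to show that there are no two times $s_1<s_2$ with $t(s_1),t(s_2)\in Z(p)$. Suppose there are. Along the curve,
\[
\dot z_i=[k_i,V],\qquad\text{and}\qquad\dot g=[\nabla g,\nabla h]=J>0\quad\text{whenever }t(s)\in Z(p).
\]

\emph{Case 1: $T$ is not balanced.} By Lemma~\ref{lem:monotone}(a), each $z_i$ with $i\in T\setminus\{i_0\}$ is nondecreasing, so it stays in $(0,1)$ on $[s_1,s_2]$. The functions
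\[
r=\frac1{\mu_{i_0}}\Bigl(\xi_1-\sum_{i\ne i_0}\mu_i\logit z_i\Bigr),\qquad\widetilde g=z_{i_0}-\sigma(r)
\]
are therefore smooth on $[s_1,s_2]$; the sum includes the indices in $S$. At a zero of $\widetilde g$ we have $z_{i_0}\in(0,1)$ and $g=\mu_{i_0}(\logit z_{i_0}-r)=0$. The derivative of $\widetilde g$ there is $\sigma'(r)\dot g/\mu_{i_0}>0$. Since $\widetilde g$ vanishes at $s_1$ and $s_2$, this contradicts $(*)$.

\emph{Case 2: $T=\{i,i'\}$ is balanced.} The image of $C$ under $t\mapsto(k_i\cdot t,k_{i'}\cdot t)$ has planar measure zero. For almost every $p_T$, the pair $(z_i,z_{i'})$ therefore takes neither of the values $(1,0)$ and $(0,1)$ on $C$. Fix such a $p_T$.

If this pair stays in $(0,1)^2$ on $[s_1,s_2]$, then $g$ contradicts $(*)$. Otherwise let $s'\le s''$ be the first and last times in $[s_1,s_2]$ at which it lies outside $(0,1)^2$. By $(*)$, we have $g>0$ on $(s_1,s')$ and $g<0$ on $(s'',s_2)$. The terms of $g$ indexed by $S$ are bounded on $[s_1,s_2]$. Hence $\logit z_i+\logit z_{i'}$ is bounded below as $s\uparrow s'$ and bounded above as $s\downarrow s''$.

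This sum of logits tends to $-\infty$ at boundary points of the square with $z_i+z_{i'}<1$, and to $+\infty$ at those with $z_i+z_{i'}>1$. The two remaining boundary points have been excluded. Thus $z_i+z_{i'}>1$ at $s'$ and $z_i+z_{i'}<1$ at $s''$. But $z_i+z_{i'}$ is nondecreasing by Lemma~\ref{lem:monotone}(b), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose that $Z(p)$ contains four points, and make the reductions above. Since $J>0$ at these points, the implicit function theorem shows that $Z(p')$ contains at least four points for all $p'$ near $p$. Choose such a $p'$ by taking first $p'_S$ as in Lemma~\ref{lem:arcs} and then $p'_T$ as in Lemma~\ref{lem:one}. The two lemmas give $\#Z(p')\le3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dual} and Theorem~\ref{thm:three} give $\val(n,n+2)\le3$. Theorem~\ref{thm:plane} gives $\val(2,4)\ge3$. By \eqref{eq:product}, it follows that $\val(n,N)\ge3$ whenever $n\ge2$ and $N\ge n+2$. In the remaining cases $\val(n,N)=1$, by monotonicity if $n=1$ and by \cite{CJ} if $N\le n+1$.
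\end{proof}

The proof explains the number three. Positivity at infinity aligns all relevant hidden units but one. The aligned units account for one arc of the level curve, and the two sides belonging to the exceptional unit add at most one arc each.

\subsection{The higher-width case \texorpdfstring{$N\ge n+3$}{N >= n+3}}

For $n\ge2$, the conjecture fails at all these widths, and no absolute bound on the valence can replace it.

\begin{corollary}
For all $N\ge n\ge2$,
\[
\val(n,N)\ge3^{\lfloor\min(n,\,N-n)/2\rfloor}\qquad\text{and}\qquad\val(n,N)\ge\bigl(2\lfloor N/n\rfloor-1\bigr)^{\lfloor n/2\rfloor}.
\]
\end{corollary}

\begin{proof}
For the first bound, take $\lfloor\min(n,N-n)/2\rfloor$ copies of the extremal network of width $4$ from Theorem~\ref{thm:plane}. For the second, take $\lfloor n/2\rfloor$ copies of the one of width $2\lfloor N/n\rfloor$. Use a single sigmoid for each remaining coordinate. The total width is at most $N$, so \eqref{eq:product} applies.
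\end{proof}

\section{Conclusion and Outlook}

In every dimension $n\ge2$, the maximal valence of a positive-Jacobian logistic network takes the values $1,1,3$ at the widths $n,n+1,n+2$. The width condition of Chen and Jiang is therefore optimal. Part of the rigidity they anticipated survives one step further, as a bound that does not depend on the dimension.

We have not determined $\val(n,N)$ for $n\ge2$ and $N\ge n+3$. Two questions stand out. Is $\val(n,n+k)$ bounded in $n$ for each fixed $k\ge3$? Does the upper bound of Theorem~\ref{thm:plane} persist for $N\ge5$ when parallel hidden weight vectors are allowed?

\appendix
\section{Supplementary Remarks}

\begin{remark}[Counterexamples fill an open set of parameters]
The failure of the NJC for $(n,N)=(2,4)$ does not depend on an exact relation among the weights. Take $(A,B,c)$ near the parameters of Proposition~\ref{prop:example}, and write the preactivations as
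\[
\ell_2=\alpha\ell_1+\beta\ell_3+\gamma,\qquad\ell_3=\alpha'\ell_4+\beta'\ell_2+\gamma'.
\]
Here $\alpha,\beta,\alpha',\beta'$ are near $\frac12$ and $\gamma,\gamma'$ are near $0$. Impose the open conditions $\alpha+\beta<1$ and $\alpha'+\beta'<1$. They hold, for instance, after multiplying the original $b_2$ and $b_3$ by a common factor slightly below $1$.

The function $\psi=\log(4\sigma')$ is concave, nonpositive and $1$-Lipschitz, with $\psi(0)=0$. For $\vartheta=\alpha/(\alpha+\beta)$ this gives
\[
\psi(\ell_2)\ge\alpha\psi(\ell_1)+\beta\psi(\ell_3)-|\gamma|\ge\vartheta\psi(\ell_1)+(1-\vartheta)\psi(\ell_3)-|\gamma|,
\]
that is, $d_2\ge e^{-|\gamma|}d_1^\vartheta d_3^{1-\vartheta}$. By the weighted arithmetic--geometric mean inequality,
\[
d_2\bigl(d_1+\tfrac92d_3\bigr)\ge e^{-|\gamma|}\Bigl(\frac1{1-\vartheta}\Bigr)^{1-\vartheta}\Bigl(\frac9{2\vartheta}\Bigr)^{\vartheta}d_1d_3.
\]
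The constant on the right tends to $\sqrt{18}>4$ as the perturbation tends to zero. The analogous estimate holds for $d_3(d_4+\frac92d_2)$. The six coefficients in \eqref{eq:exdet} vary continuously, so $\det DF>0$ on all of $\R^2$ for sufficiently small perturbations of this kind. Noninjectivity persists by the implicit function theorem.
\end{remark}

\begin{remark}[Other activation functions]
Replace $\sigma$ by any bounded $C^1$ function whose derivative is positive and log-concave, such as the error function. Normalize its limits to be $0$ and $1$. The proof of positivity in Proposition~\ref{prop:example} is unchanged. Moreover $F_1(0,s)\to8$ and $F_1(2s,s)\to-1$ as $s\to\infty$. So $F_1$ has a zero with $x_2>0$, and there $F(x_1,x_2)=F(x_1,-x_2)$. The low-width theorem also holds for these activations \cite[Remark A.3]{CJ}. Hence the conjecture is again true exactly when $n=1$ or $N\le n+1$. Our proof of the bound of three uses the particular form of $w$, and we do not claim that bound in this generality.
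\end{remark}

\end{document}
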